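# Latent-State Treatment Effects When Every Unit Has Its Own Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The response to a treatment can depend on a transient state that is never recorded, such as a user's mood. Lan, Kallus and Chou (2026) estimate state-specific effects with a hidden Markov model (HMM) shared by all units, and their expansion has a remainder that is quadratic in the error of the fitted HMM. We let every unit have its own transition matrix, emission laws and state effects, with arbitrary dependence between the model and the effects. If the unit-level models lie within distance $r$ of an external fit, our estimator has remainder $(Cr)^m$, where $m$ grows linearly in the history length $T$. In this setting no estimator can have error below $(cr)^T$. For two states we determine the optimal exponent to within one: it lies between $\lceil T/2\rceil-1$ and $\lceil T/2\rceil$. With $n$ units and no external fit, histories of length $C\log n$ suffice to match an oracle that knows every unit's HMM, and this order of length is necessary.

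## 1 Introduction

A recommendation may help a user who is looking for something new and do nothing for the same user a week later. Lan, Kallus and Chou (2026), henceforth LKC, model such moods as the states of an HMM. They fit the HMM on separate units and use its posteriors to unmix the results of a randomized experiment. Their main theorem gives a linear expansion with remainder $O_p(r_\eta^2+r_\eta r_B)$. Here $r_\eta$ is the error of the fitted HMM and $r_B$ is the error of a correction matrix.

That theorem treats units as statistically identical. One HMM must describe all of them, and the history must say nothing about the effect once the state is known. Persistent differences between users break both conditions. Some users are more active in every mood, some change mood more often, and these traits may also modify the effect. The distance between the fitted HMM and a given user's HMM then stays positive however large the training sample is.

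We show that earlier days of a unit's own history can cancel the resulting bias, one order at a time. The obstacle is serial dependence. Separating $m$ blocks of days by gaps leaves a mixing error of size $\gamma^{T/m}$, for some $\gamma<1$. This error does not shrink as the fit improves, and it limits that argument to a bias of $\exp(-c\sqrt T)$. We remove the dependence algebraically, so that each additional order costs a fixed number of days.

The paper makes three contributions.

- **Higher-order correction.** We allow unit-specific HMMs and effects, and replace the quadratic remainder by one of order $m\asymp T$. The weights keep bounded moments as $m$ grows (Theorem 4.1(a)).
- **Oracle inference without a training sample.** Over a compact identified family, the remainder is exponentially small in $T$. For $T\ge C\log n$, the estimator is equivalent to unmixing with each unit's true posterior (Theorem 4.1(c)).
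- **Optimality.** The exponent cannot grow faster than linearly in $T$. For two states, a remainder of order $r^m$ is attainable with $2m+1$ days and unattainable with fewer than $2m-1$ (Theorems 4.1(b) and 5.1).

## 2 Related Works

**Treatment Effects for Latent Subgroups.** Our starting point is LKC. Their unmixing weights are proportional to those of Bolck et al. (2004) and Vermunt (2010). They also allow effects to vary with a prespecified summary of the history, whereas our effect modifier is unobserved. Kurbucz (2026) studies identification from calibrated class probabilities. Luo et al. (2026) use many items to make the misclassification of a static class negligible. That approach does not apply to a transient state, which remains uncertain however long the history is.

**Proxy Methods and Heterogeneous HMMs.** Mazaheri et al. (2025), Saha et al. (2026) and Guo et al. (2026) identify causal quantities from proxies that are independent given a discrete latent variable. Here the records also share a continuous unit-level parameter. Mixed HMMs (Altman, 2007) place a random-effects model on that parameter; we leave its distribution unrestricted.

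**Higher-Order Orthogonality.** Mackey et al. (2018) introduced orthogonality of order greater than one. Bonhomme et al. (2024) attain any chosen order in likelihood models, provided that the covariance matrix of the higher-order scores is invertible. Bonhomme et al. (2026) treat moment models using independent observations within a unit. We obtain all orders from a rank condition and a first-order information condition, using one dependent trajectory. We also bound the number of days needed and let the order diverge.

**Incidental Parameters.** Hahn and Kuersteiner (2011) remove the leading bias in dependent panels. Davezies et al. (2021) use polynomial approximation in the static logit model. Closest to Theorem 4.1(c) is Beyhum et al. (2026). They obtain exponentially small bias for averages of known functions of a fixed effect, under approximation conditions on the span of the likelihood functions. For HMMs, an approximation property of this kind is what has to be proved. It must also hold conditionally on the terminal state, because the effects are unknown functions of the unit's parameter. Our lower bound uses moment matching, as in Lepski et al. (1999).

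## 3 Identification with Unit-Specific Models

Units $i=1,\dots,n$ are i.i.d. Their law and the history length $T$ may change with $n$. A unit has history $H=(O_1,\dots,O_T)$, hidden states $Z_t\in\{1,\dots,K\}$ with $K\ge2$, and state at assignment $Z=Z_T$. It also has an unobserved parameter $\eta_i\in\mathcal E\subset\mathbb R^d$, whose distribution is arbitrary.

Given $\eta_i=\eta$, the states and records follow a stationary HMM with transition matrix $P_\eta$, stationary law $\pi_\eta$ and emission densities $f_{\eta s}$. We write $\mathbb E_\eta$ for expectation under this HMM. Appendix F allows arbitrary initial laws.

Treatment $A\sim\operatorname{Bernoulli}(e)$, with known $e\in(0,1)$, is independent of $(\eta_i,Z,H,Y(0),Y(1))$. We observe $(H,A,Y)$, where $Y=Y(A)$. As in LKC, the target is
$$
\tau_{0s}=\mathbb E[Y(1)-Y(0)\mid Z=s],\qquad s=1,\dots,K.
$$
Throughout, $|\cdot|$ is the largest absolute entry, $\mathbf e_s$ is a coordinate vector and $\mathbf 1$ is the vector of ones.

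**Assumption 3.1 (Sufficiency within units).** For some measurable functions $\tau_s$,
$$\mathbb E[Y(1)-Y(0)\mid Z,H,\eta_i]=\tau_Z(\eta_i).$$

When $\eta_i$ is constant, this is the sufficiency assumption of LKC. Otherwise the history may predict the effect within a state, through what it reveals about $\eta_i$. No smoothness of $\tau_s$ is required.

Let $q^{(k)}_\eta$ be the posterior of $Z$ given the last $k$ records, and put $Q^{(k)}_\eta=\mathbb E_\eta[q^{(k)}_\eta q^{(k)\top}_\eta]$.

**Assumption 3.2 (Model family).** The set $\mathcal E$ is known and compact. On an open set containing it, $P_\eta$ has positive entries, and the maps $\eta\mapsto P_\eta$ and $\eta\mapsto f_{\eta s}\in L_1$ are real analytic. For some fixed $\ell$:

1. $\lambda_{\min}(Q^{(\ell)}_\eta)\ge\kappa_0>0$ on $\mathcal E$.
2. The density of $\ell$ consecutive records determines $\eta$ within $\mathcal E$. Its $d$ partial derivatives are linearly independent at every $\eta\in\mathcal E$.

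These are the posterior-rank and nonsingular-information conditions of LKC, together with identifiability, imposed on a window of $\ell$ days.

**Example 3.3 (Unrestricted HMMs).** Let the records take finitely many values, and let $\eta$ list all free transition and emission probabilities. Require positive probabilities, an invertible $P_\eta$ and linearly independent emission laws. Label the states by the means of a fixed activity score, which are assumed distinct. Every compact set of such parameters satisfies Assumption 3.2 with $\ell=3$ (Appendix G).

Continuous records can be binned first, as in Gassiat et al. (2018) and Moss and Rousseau (2022). Each unit may therefore have its own nonparametric emission laws, provided that the binned model meets these conditions.

**Oracle Weights.** Write $q_\eta=q_\eta^{(T)}$ and $Q_\eta=Q_\eta^{(T)}$. Jensen's inequality gives $Q^{(k)}_\eta\succeq Q_\eta^{(\ell)}$ for $k\ge\ell$. The weight $w_\eta=\operatorname{diag}(\pi_\eta)Q_\eta^{-1}q_\eta$ satisfies
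$$
\mathbb E_\eta[w_\eta\mid Z=s]=\mathbf e_s,\qquad \mathbb E_\eta[w_\eta q_\eta^\top]=\operatorname{diag}(\pi_\eta).\tag{1}
$$
With $\bar\pi=\mathbb E[\pi_{\eta_i}]$, it follows that $\mathbb E[w_{\eta_i}\{Y(1)-Y(0)\}]=\operatorname{diag}(\bar\pi)\tau_0$. An analyst who knew each $\eta_i$ could thus recover $\tau_0$. Our task is to reproduce (1) with functions of $H$ alone.

## 4 Estimation

### 4.1 The Calibrated Unmixing Estimator

Fix $\delta>0$ and put $p=(2+\delta)(4+\delta)/\delta$. Consider a vector $W(H)\in\mathbb R^K$ and a matrix $V(H)\in\mathbb R^{K\times K}$. We call the pair *$\beta$-calibrated* if, for every $\eta$ in the support of $\eta_i$ and every $s$,
$$
|\mathbb E_\eta[W\mid Z=s]-\mathbf e_s|\le\beta,\qquad |\mathbb E_\eta V-\operatorname{diag}(\pi_\eta)|\le\beta,\tag{2}
$$
and $\mathbb E_\eta[|W|^p+|V|^p]$ is bounded uniformly in $\eta$ and $n$.

Let $\widetilde A=A-e$ and $v_A=e(1-e)$, and let $\mathbb E_n$ denote the sample mean. Define
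$$
\psi(\tau)=W\widetilde AY-\widetilde A^2V\tau,\qquad
\widehat M=\mathbb E_n[\widetilde A^2V],\qquad
\widehat\tau=\widehat M^{-1}\mathbb E_n[W\widetilde AY].
$$
The sandwich matrix is $\widehat\Sigma=\widehat M^{-1}\mathbb E_n[\psi(\widehat\tau)\psi(\widehat\tau)^\top]\widehat M^{-\top}$.

The oracle $\widehat\tau^{\rm or}$ uses the pair $(w_{\eta_i},w_{\eta_i}q_{\eta_i}^\top)$. When all units share one HMM, it is the unmixing estimator of LKC evaluated at the true posterior.

### 4.2 Higher-Order Correction and Inference

A statistic has *window* $k$ if it is a function of the last $k$ records. The lag operator $S$ evaluates a statistic one day earlier, and $\bar S_L=L^{-1}\sum_{j=0}^{L-1}S^j$. The *profile* of a statistic $G$ is the vector
$$\mu_G(\eta)=\big(\mathbb E_\eta[G\mid Z_T=s]\big)_{s=1}^K.$$
Let $R_\eta$ be the transition matrix of the time-reversed chain. For $g$ with window $k$, put $\mathsf B_g(\eta)_{st}=\mathbb E_\eta[g\,1\{Z_{T-k}=t\}\mid Z_T=s]$. The Markov property gives
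$$
\mu_{SG}=R\mu_G,\qquad \mu_{g\cdot S^kG}=\mathsf B_g\mu_G,\qquad \mathsf B_g\mathbf 1=\mu_g.\tag{3}
$$
Consequently, if $G$ has the state-independent profile $b(\eta)\mathbf 1$, then $g\cdot S^kG$ has profile $b\,\mu_g$. The two blocks multiply as if they were independent, with no gap between them.

Fix a center $\zeta\in\mathcal E$ and write $u=\eta-\zeta$. We use three objects.

- The $\ell$-day weight $\omega=\operatorname{diag}(\pi_\zeta)(Q^{(\ell)}_\zeta)^{-1}q^{(\ell)}_\zeta$. It satisfies $\mu_{\omega_s}(\zeta)=\mathbf e_s$.
- Bounded statistics $\phi_1,\dots,\phi_d$ with window $\ell$ and $\mathbb E_\eta\phi_j=u_j+O(|u|^2)$. They exist by Assumption 3.2.
- The polynomial $\chi(x)$ proportional to $\det(xI-P_\zeta)/(x-1)$, normalized so that $\chi(1)=1$.

For an integer $L\ge1$, define
$$
g_{sj}=\omega_s\cdot S^\ell\chi(S)^2\bar S_L\phi_j ,
$$
which has window $k_L=2\ell+L+2K-3$. Lemma B.2 decomposes an analytic vector function $a(\eta)$ as
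$$
a=\sum_s c_s\,\mu_{\omega_s}+\sum_{s,j}b_{sj}\,\mu_{g_{sj}},\tag{4}
$$
with numbers $c_s$ and analytic scalar functions $b_{sj}$. We then represent each $b_{sj}\mathbf 1$ on earlier days by the same rule:
$$
\mathcal W_0[a]=0,\qquad
\mathcal W_{m+1}[a]=\sum_sc_s\omega_s+\sum_{s,j}g_{sj}\cdot S^{k_L}\chi(S)\,\mathcal W_m[b_{sj}\mathbf 1].\tag{5}
$$
For $m\ge1$, the statistic $\mathcal W_m[a]$ has window $\ell+(m-1)k_0$, where $k_0=2\ell+L+3K-4$. The filter $\chi(S)$ makes each step gain one power of $u$. The average $\bar S_L$ keeps the moments bounded.

An *external fit* is any $\widehat\eta\in\mathcal E$ that is independent of the analysis units. It may come from a different population. Given the fit, let $\widehat r=\operatorname{ess\,sup}|\eta_i-\widehat\eta|$. Expectations below condition on the fit.

**Theorem 4.1 (Inference with unit-specific HMMs).** Suppose that Assumptions 3.1 and 3.2 hold and that $\mathbb E|Y(0)|^{2+\delta}$ and $\mathbb E|Y(1)|^{2+\delta}$ are bounded. There are positive constants $c,C,r_*,L$, depending only on the model family and $\delta$, for which a $\beta$-calibrated pair exists in each of the following cases.

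**(a) External fit.** Let $T\ge\ell$, and suppose $\widehat r\le r_*$ with probability tending to one. Take $\zeta=\widehat\eta$, $W_s=\mathcal W_m[\mathbf e_s]$ and $V=\operatorname{diag}(W)$. Then
$$
\beta=(C\widehat r)^m,\qquad m=1+\lfloor (T-\ell)/k_0\rfloor .
$$
If $T$ is bounded, one may use $L=1$, so that $k_0=2\ell+3K-3$.

**(b) Two states.** In case (a), let $K=2$, let $P_\eta$ be invertible on $\mathcal E$, and let $T\ge3$ be fixed. Then another pair attains $\beta=C_T\,\widehat r^{\,\lceil T/2\rceil-1}$, where $C_T$ also depends on $T$.

**(c) No external fit.** Let $T\to\infty$. One pair attains $\beta=C\exp(-cT)$ for every distribution of $\eta_i$ on $\mathcal E$.

In each case, put $M_0=v_A\operatorname{diag}(\bar\pi)$. If $\beta\to_p0$, then
$$
\widehat\tau-\tau_0=M_0^{-1}(\mathbb E_n-\mathbb E)[\psi(\tau_0)]+O_p(\beta+n^{-1}).\tag{6}
$$
If $\sqrt n\beta\to_p0$ and the eigenvalues of $\operatorname{Var}\psi(\tau_0)$ stay bounded away from zero, then
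$$
\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\tau-\tau_0)\xrightarrow{d}\mathcal N(0,I).\tag{7}
$$
In case (c), if $T\ge c^{-1}\log n$, then also $\widehat\tau-\widehat\tau^{\rm or}=o_p(n^{-1/2})$.

Appendix A derives (6) and (7) from calibration. Appendices B, C and D construct the pairs for cases (a), (b) and (c).

Under a shared HMM, $\widehat r=O_p(r_\eta)$. For fixed $T$, the remainder in (a) is then $O_p(r_\eta^m)$, and the requirement $r_\eta=o(n^{-1/4})$ becomes $r_\eta=o(n^{-1/(2m)})$. With $K=5$ and $T=180$, the values used by LKC, the family of Example 3.3 gives $m=10$.

If the HMM really is shared, one could also weaken the rate requirement by refitting it on the analysis sample. Refitting a common model cannot remove differences between units, and Theorem 4.1 covers those differences as well.

## 5 Limits of Correction

Take the family of Example 3.3 and an interior point $\zeta$ of $\mathcal E$. Let $\mathcal P(r)$ contain the laws of Section 3 that satisfy Assumption 3.1, have potential outcomes in $[-1,1]$, and have $|\eta_i-\zeta|\le r$ almost surely. Put
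$$
\bar m=\lceil T/2\rceil\ \text{ if }K=2,\qquad \bar m=T\ \text{ if }K>2.
$$

**Theorem 5.1 (Lower bound).** There are $c,r_0>0$ such that the following holds for all $T$, $n$ and $0<r\le r_0$. Two laws in $\mathcal P(r)$ give the same distribution of $(H,A,Y)$, yet their values of $\tau_{01}$ differ by at least $2(cr)^{\bar m}$. Every estimator $\widetilde\tau$, even one that knows $\zeta$ and the law of $H$, satisfies
$$
\sup_{\mathcal P(r)}\ \mathbb P\Big(|\widetilde\tau-\tau_0|\ge\max\{cn^{-1/2},(cr)^{\bar m}\}\Big)\ge\tfrac14 .
$$

The proof is in Appendix E. For small $r$ and $T\ge3$, the two theorems give the minimax rate $n^{-1/2}+r^{\Theta(T)}$. Root-$n$ estimation is therefore possible when $T\log(1/r)$ is a large multiple of $\log n$, and impossible when it is a small multiple. Taking $r$ fixed shows that the order $\log n$ in Theorem 4.1(c) is necessary. For two states and fixed $T$, the upper and lower exponents differ by one.

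## 6 Discussion and Limitations

State effects remain estimable when units differ persistently in both behavior and response. The length of each unit's history determines how much heterogeneity can be tolerated.

**Limitations and Assumptions.** We require three things that LKC do not: an analytic time-homogeneous family, rank and information conditions on a fixed window, and slightly more than two outcome moments. In particular, the weekday terms and time-varying offsets of their application are not covered. The number of states must be known, and one labeling rule must apply to all units. Our constants deteriorate as the states become hard to distinguish.

**Computational Considerations.** Computing $\mathcal W_m$ involves only Taylor coefficients of degree below $m$ and a triangular linear system. The number of coefficients is polynomial in $T$ for fixed $d$, but it can be large. Oracle equivalence in case (c) uses a slowly varying tuning sequence, whose existence we prove without giving a selection rule. We report no numerical experiments.

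**Future Work.** The gap of one in the two-state exponent remains open, as does the leading constant for $K>2$. It would also be useful to allow treatment assignment to depend on the unit's parameter.

## Appendix A. Inference from calibrated weights

In the appendices, constants $c,C$ may change from line to line. They do not depend on $\eta,\zeta,m,L,T$ or $n$ unless we say so. By compactness, all transition and stationary probabilities are at least some $\underline\pi>0$.

**Lemma A.1.** Under the assumptions of Theorem 4.1, statements (6) and (7) hold for any $\beta$-calibrated pair. This remains true if the pair also depends on $\eta_i$.

*Proof.* Condition on the external fit, if there is one, and write $\psi=\psi(\tau_0)$. The vector $\tau_0$ is bounded because $\bar\pi_s\ge\underline\pi$. Randomization, Assumption 3.1 and (2) give
$$
\mathbb E[W\widetilde AY]
=v_A\,\mathbb E\Big[\sum_s\pi_{\eta_i,s}\,\tau_s(\eta_i)\,\mathbb E_{\eta_i}[W\mid Z=s]\Big]
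=M_0\tau_0+O(\beta).
$$
Likewise $\mathbb E[\widetilde A^2V]=M_0+O(\beta)$. Hence $\mathbb E\psi=O(\beta)$ and $\widehat M=M_0+O_p(\beta+n^{-1/2})$.

Hölder's inequality and the choice of $p$ bound $\mathbb E|\psi|^{2+\delta/2}$. In particular, $(\mathbb E_n-\mathbb E)\psi=O_p(n^{-1/2})$. The identity $\widehat\tau-\tau_0=\widehat M^{-1}\mathbb E_n\psi$ now yields (6).

The same moment bound gives Lyapunov's condition and $\mathbb E_n[\psi\psi^\top]-\operatorname{Var}\psi=o_p(1)$. The difference $\psi(\widehat\tau)-\psi=-\widetilde A^2V(\widehat\tau-\tau_0)$ has empirical second moment $o_p(1)$. Therefore $\widehat\Sigma-M_0^{-1}\operatorname{Var}(\psi)M_0^{-1}=o_p(1)$, and (7) follows. All bounds are uniform over the fit, so the conclusions hold unconditionally. ∎

## Appendix B. Correction around an external fit

### B.1 Preliminary bounds

Put $\Pi_\eta=\mathbf 1\pi_\eta^\top$ and $D_\eta(o)=\operatorname{diag}(f_{\eta s}(o))_s$. We have
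$$
\pi^\top=\mathbf 1^\top(I-P+\mathbf 1\mathbf 1^\top)^{-1},\qquad
R=\operatorname{diag}(\pi)^{-1}P^\top\operatorname{diag}(\pi),
$$
$$
\mathsf B_g=\int g(o_1,\dots,o_k)\,D(o_k)R\cdots D(o_1)R\;do_1\cdots do_k .
$$
By compactness, there is $\rho_0>0$ such that $\pi$, $R$ and the emission densities extend holomorphically to $|u|\le\rho_0$ around every center, with uniform bounds. For every bounded $g$ of any window, $\mathsf B_g$ and $\mu_g$ then extend to the same polydisc. The identities $R\mathbf 1=\mathbf 1$ and $R\Pi=\Pi R=\Pi^2=\Pi$ persist by analytic continuation.

Some fixed power of $R-\Pi$ has operator norm at most $1/4$ throughout $\mathcal E$. After reducing $\rho_0$, that norm is at most $1/2$ on the polydiscs. Hence, on these polydiscs,
$$
|R^j-\Pi|\le C\gamma^j\quad\text{for some }\gamma<1.\tag{8}
$$

The statistics $\omega_s$ are bounded by $1/\kappa_0$. The coefficients of $\chi$ are bounded by compactness, since $1$ is a simple eigenvalue of $P_\zeta$.

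The $\phi_j$ can also be bounded uniformly in $\zeta$. Linearly independent elements of $L_1$ have a bounded dual family, so at each center there are bounded statistics whose means have an invertible Jacobian. The same statistics work at nearby centers. Take a finite cover of $\mathcal E$, center the statistics, and multiply by the inverse Jacobian.

Define $\|G\|_\eta=\max_s\mathbb E_\eta[|G|^p\mid Z_T=s]^{1/p}$. This norm is uniformly equivalent to the $L_p$ norm. Applying (3) to $p$th powers gives, for $g$ with window $k$,
$$
\|SG\|_\eta\le\|G\|_\eta,\qquad \|g\cdot S^kG\|_\eta\le\|g\|_\eta\|G\|_\eta.\tag{9}
$$

**Lemma B.1 (Time averages).** If $G$ is bounded with window $k$ and $\eta\in\mathcal E$, then
$$
\|\bar S_LG-\mathbb E_\eta G\|_\eta\le CkL^{-1/2}\|G\|_\eta,
$$
$$
\mathbb P_\eta\big(|\bar S_LG-\mathbb E_\eta G|>x\big)\le2\exp\{-cLx^2/(k\|G\|_\infty)^2\}.
$$

*Proof.* Let $G_t$ be the centered statistic evaluated at day $t$. Let $\mathcal F_t$ be generated by the states and records up to day $t$. For $p'\in\{p,\infty\}$ and $j\ge0$, the Markov property and geometric mixing give
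$$\|\mathbb E_\eta[G_t\mid\mathcal F_{t-j}]\|_{L_{p'}}\le C\gamma^{\max(j-k,0)}\|G\|_{L_{p'}}.$$
Decompose $\sum_{t=1}^LG_t$ into its conditional mean given $\mathcal F_0$ and its $L$ martingale increments. Summing the display over $j$ shows that each of these $L+1$ terms has $L_{p'}$ norm at most $Ck\|G\|_{L_{p'}}$.

The first claim follows from Burkholder's inequality, in the form $\|\sum\xi_j\|_{L_p}^2\le C_p\sum\|\xi_j\|_{L_p}^2$ for martingale differences $\xi_j$. The second follows from Azuma's inequality. ∎

### B.2 Division and recursion

Let $\mathcal A$ be the Banach algebra of real power series $a=\sum_\alpha a_\alpha u^\alpha$ with finite norm $\|a\|_{\mathcal A}=\sum_\alpha|a_\alpha|\rho^{\deg\alpha}$. For vectors, add the norms of the coordinates.

The next proof adapts the Banach-algebra proof of Weierstrass division (Grauert and Remmert, 1971). Its useful feature is that the quotients converge on the same polydisc as $a$, so division can be repeated indefinitely.

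**Lemma B.2 (Division).** There is $\rho>0$, independent of $\zeta$ and $L$, with the following property. Every $a\in\mathcal A^K$ has a decomposition (4), linear in $a$, such that
$$
\sum_s|c_s|+\rho\sum_{s,j}\|b_{sj}\|_{\mathcal A}\le2\|a\|_{\mathcal A}.\tag{10}
$$

*Proof.* The matrices $R_\zeta$ and $P_\zeta$ have the same characteristic polynomial. The Cayley–Hamilton theorem therefore gives $(R_\zeta-I)\chi(R_\zeta)=0$. The columns of $\chi(R_\zeta)$ are thus multiples of $\mathbf 1$, and
$$\chi(R_\zeta)=\Pi_\zeta\chi(R_\zeta)=\Pi_\zeta.$$
Put $N_\eta=\chi(R_\eta)-\Pi_\eta$. Then $N=O(|u|)$ and $N\Pi=\Pi N=0$, so $\chi(R)^2=\Pi+N^2$. By (3),
$$
\mu_{g_{sj}}
=(\mathbb E_\eta\phi_j)\,\mu_{\omega_s}+\mathsf B_{\omega_s}N^2\Big(\frac1L\sum_{t=0}^{L-1}R^t\Big)\mu_{\phi_j}
=u_j\mathbf e_s+O(|u|^2).\tag{11}
$$
By (8), this holds on the complex polydisc, uniformly in $L$. For $\rho\le\rho_0/2$, Cauchy's coefficient bounds give
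$$
\|\mu_{\omega_s}-\mathbf e_s\|_{\mathcal A}\le C\rho,\qquad
\|\mu_{g_{sj}}-u_j\mathbf e_s\|_{\mathcal A}\le C\rho^2 .
$$

Write each coordinate of $a$ as $a_s=c_s+\sum_ju_jb_{sj}$, assigning each nonconstant monomial to the first variable that divides it. Call this linear map $\Theta a=(c,b)$. It satisfies $\sum|c_s|+\rho\sum\|b_{sj}\|_{\mathcal A}=\|a\|_{\mathcal A}$.

Let $\Phi(c,b)$ be the right side of (4). The two bounds above give $\|\Phi\Theta-I\|\le C\rho$. Fix $\rho$ so that this is at most $1/2$. Then $(c,b)=\Theta(\Phi\Theta)^{-1}a$ satisfies (4) and (10). ∎

**Lemma B.3 (Recursion).** There is $C_1\ge1$ such that, for every $L$, every $m\ge0$ and every $\eta\in\mathcal E$ with $|u|\le\rho$,
$$
|\mu_{\mathcal W_m[a]}(\eta)-a(\eta)|\le(C_1|u|)^m\|a\|_{\mathcal A},\qquad
\|\mathcal W_m[a]\|_\infty\le C_1^m\|a\|_{\mathcal A}.\tag{12}
$$
Moreover, there are $L$ and $0<r_*\le\min\{\rho,1/(2C_1)\}$ such that, for $|u|\le r_*$,
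$$
\|\mathcal W_{m+1}[a]-\mathcal W_m[a]\|_\eta\le C2^{-m}\|a\|_{\mathcal A}.\tag{13}
$$

*Proof.* Put $\varepsilon_m[a]=\mu_{\mathcal W_m[a]}-a$, so that $\varepsilon_0[a]=-a$. Since $\chi(R)\mathbf 1=\mathbf 1$, equations (3)–(5) give
$$
\varepsilon_{m+1}[a]=\sum_{s,j}\mathsf B_{g_{sj}}\chi(R)\,\varepsilon_m[b_{sj}\mathbf 1].
$$
For real $\eta$, we have $|\mathsf B_{g_{sj}}|\le\|g_{sj}\|_\infty\le C$. Hence, by (11),
$$
\mathsf B_{g_{sj}}\chi(R)=\mu_{g_{sj}}\pi^\top+\mathsf B_{g_{sj}}N=O(|u|).
$$
By (10), $\sum_{s,j}\|b_{sj}\mathbf 1\|_{\mathcal A}\le2K\|a\|_{\mathcal A}/\rho$. Induction on $m$ proves the first bound in (12). The second follows by induction from (5) and (10).

Next put $\Delta_m=\mathcal W_{m+1}-\mathcal W_m$. Then $\|\Delta_0[a]\|_\eta\le C\|a\|_{\mathcal A}$, and
$$
\Delta_{m+1}[a]=\sum_{s,j}g_{sj}\cdot S^{k_L}\chi(S)\Delta_m[b_{sj}\mathbf 1].
$$
Lemma B.1 and (9) give $\|g_{sj}\|_\eta\le C(|u|+L^{-1/2})$. By (9), (10) and induction,
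$$\|\Delta_m[a]\|_\eta\le C\{C(|u|+L^{-1/2})\}^m\|a\|_{\mathcal A}.$$
The constants do not depend on $L$. Taking $L$ large and $r_*$ small gives (13). ∎

*Proof of Theorem 4.1(a).* The choice of $m$ makes the window at most $T$. The first bound in (12), with $a=\mathbf e_s$, gives the first condition in (2). Averaging it over $\pi_\eta$ gives the second. Summing (13) bounds the $p$th moments. If $T$ is bounded, the second bound in (12) controls the moments already for $L=1$. Lemma A.1 completes the proof. ∎

## Appendix C. Two states

The argument uses a classical fact about $2\times2$ matrices: multiplying a commutator by a trace or determinant produces a combination of matrix products (Formanek et al., 1981).

*Proof of Theorem 4.1(b).* The rank condition implies $f_{\zeta1}\ne f_{\zeta2}$. Take $g=1\{f_{\zeta1}(O_T)>f_{\zeta2}(O_T)\}$, and write $v=(v_1,v_2)^\top=\mu_g(\eta)$. Near $\zeta$, the gap $v_1-v_2$ is bounded away from zero, uniformly in $\zeta$. So is $|\lambda|$, where $\lambda=\det P_\eta$.

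Let $X=\mathsf B_g=\operatorname{diag}(v)R$. Call a product of the matrices $R$ and $X$ a *word*. By (3), a word of length at most $T$, applied to $\mathbf 1$, is the profile of a statistic of $H$. That statistic is the product of $g$ over the days at which the word has an $X$.

Use $R=\lambda I+(1-\lambda)\Pi$ and $v_s^2=(v_1+v_2)v_s-v_1v_2$. In the basis $(\mathbf 1,v)$,
$$
R=\begin{pmatrix}1&y_1\\0&\lambda\end{pmatrix},\qquad
X=\begin{pmatrix}0&y_2\\1&y_3\end{pmatrix},\tag{14}
$$
where
$$
y_1=(1-\lambda)\pi^\top v,\qquad y_2=-\lambda v_1v_2,\qquad y_3=y_1+\lambda(v_1+v_2).
$$
The numbers $v_1,v_2$ are the distinct roots of a quadratic with sum $(y_3-y_1)/\lambda$ and product $-y_2/\lambda$. Thus $v$ is locally an analytic function of $y=(\lambda,y_1,y_2,y_3)$.

Consider the commutator
$$\Xi=RX-XR=\{R\operatorname{diag}(v)-\operatorname{diag}(v)R\}R.$$
Its determinant is $\lambda P_{12}P_{21}(v_1-v_2)^2\ne0$. For $U$ in the span of $R$ and $X$, we have $\operatorname{tr}\Xi=\operatorname{tr}(U\Xi)=0$. The Cayley–Hamilton identity and its polarization then give
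$$
U\Xi+\Xi U=(\operatorname{tr}U)\,\Xi,\qquad U\Xi U=(\det U)\,\Xi.\tag{15}
$$
From (14),
$$
\operatorname{tr}R=1+\lambda,\quad \operatorname{tr}X=y_3,\quad \det X=-y_2,\quad \det(R+X)=\lambda+y_3-y_1-y_2 .
$$
By (15), multiplication by any coordinate of $y$ therefore costs at most two letters. So for any polynomial $h$ of degree at most $m-1$, the matrix $h(y)\Xi$ is a constant-coefficient combination of words of length at most $2m$.

Since $X\mathbf 1=v$ and $\Xi$ is invertible, we can write
$$
\mathbf e_s=h_0(y)\,\Xi\mathbf 1+h_1(y)\,\Xi X\mathbf 1 .
$$
Here $h_0,h_1$ are the coordinates of $\Xi^{-1}\mathbf e_s$ in the basis $(\mathbf 1,v)$, and they are analytic in $y$. Replace them by their Taylor polynomials of degree $m-1$ at $y(\zeta)$. The result is the profile of a bounded statistic $W_s$ with window $2m+1$.

This profile equals $\mathbf e_s+O(|u|^m)$ near $\zeta$, because $y$ is Lipschitz in $\eta$. Away from $\zeta$, the same bound follows from the boundedness of $W_s$. The constants depend on $m$ and are uniform in $\zeta$. Take $m=\lceil T/2\rceil-1$ and $V=\operatorname{diag}(W)$, and apply Lemma A.1. ∎

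## Appendix D. Oracle inference without an external fit

*Proof of Theorem 4.1(c).* Fix $L$ and $r_*$ from Lemma B.3. Let $\Gamma_\eta$ be one entry of $w_\eta$ or of $w_\eta q_\eta^\top$; we treat each entry separately. Fix $\epsilon>0$. Constants written $C_\epsilon$ may depend on $\epsilon$, and the others do not.

**Approximating the oracle.** For $\ell\le k\le T$, we have $|q_\eta-q^{(k)}_\eta|\le(1-\underline\pi)^k$ almost surely. This is the standard forgetting bound for filters (Cappé et al., 2005, Section 4.3). Indeed, given the last $k$ records, the states form a Markov chain in which the rows of each kernel share a common component of mass $\underline\pi$. Both posteriors arise from this chain, under different laws for $Z_{T-k}$.

Let $\Gamma^{(k)}_\eta$ be defined like $\Gamma_\eta$, using $q_\eta^{(k)}$ and $Q_\eta^{(k)}$. It is bounded by $1/\kappa_0$ and lies within $C(1-\underline\pi)^k$ of $\Gamma_\eta$.

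Let $\varphi_{\eta s}$ be the joint density of $Z=s$ and the last $k$ records. Then
$$
\mathbb E_\eta|q^{(k)}_\eta-q^{(k)}_{\eta'}|\le2\sum_s\|\varphi_{\eta s}-\varphi_{\eta's}\|_{L_1}.
$$
It follows that $Q^{(k)}_\eta$ is continuous, and that $\|\Gamma^{(k)}_\eta-\Gamma^{(k)}_{\eta'}\|_\eta\to0$ uniformly as $|\eta-\eta'|\to0$.

Choose $k$ large and take a fine continuous partition of unity on $\mathcal E$. Approximate its members uniformly by polynomials. This gives finitely many polynomials $a_j$ and bounded statistics $h_j$ with window $k$ such that
$$
\sup_{\eta\in\mathcal E}\Big\|\sum_ja_j(\eta)h_j-\Gamma_\eta\Big\|_\eta\le\epsilon\qquad\text{for all }T\ge k .
$$

**Restoring exact calibration.** Fix a center $\zeta$. Suppose first that $\Gamma_\eta$ is entry $s$ of $w_\eta$. The discrepancy $z=\mathbf e_s-\sum_ja_j\mu_{h_j}$ lies in $\mathcal A^K$, and $|z(\eta)|\le\epsilon$ on $\mathcal E$ by (1).

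Let $\Omega$ be the matrix with columns $\mu_{\omega_t}$. The proof of Lemma B.2 shows that $\Omega$ is invertible over $\mathcal A$, with inverse of norm at most $2$. Adding $\sum_t(\Omega^{-1}z)_t\,\omega_t$ to the approximation makes its profile exactly $\mathbf e_s$.

For an entry of $w_\eta q_\eta^\top$, add instead the discrepancy in the mean, multiplied by the constant statistic $1$.

In both cases we obtain a finite sum $\sum_ja_j^\zeta(\eta)h_j^\zeta$ with $a_j^\zeta\in\mathcal A$. For $\eta\in\mathcal E$ with $|\eta-\zeta|\le r_*$, it satisfies the corresponding equation in (1) exactly. It also lies within $C\epsilon$ of $\Gamma_\eta$ in $\|\cdot\|_\eta$.

**Replacing the coefficients.** Put $L'=\lfloor T/8\rfloor$ and $m=\lfloor c_1T\rfloor$, with $c_1\le1/(8k_0)$ chosen below. Define
$$
G^\zeta=\sum_jh^\zeta_j\cdot S^k\bar S_{L'}\mathcal W_m[a^\zeta_j\mathbf 1].
$$
For large $T$, its window is at most $\lfloor T/3\rfloor$. By (12), $\|G^\zeta\|_\infty\le C_\epsilon C_1^m$.

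Suppose $|\eta-\zeta|\le r_*$. By (3) and (12), the calibration error of $G^\zeta$ is at most $C_\epsilon2^{-m}$. Now apply Lemma B.1 to each increment $\Delta_t$, which has window $\ell+tk_0$. With (12) and (13), this gives, for scalar $a\in\mathcal A$,
$$
\|\bar S_{L'}\mathcal W_m[a\mathbf 1]-a(\eta)\|_\eta
\le C\|a\|_{\mathcal A}\Big\{2^{-m}+T^{-1/2}\sum_{t\ge0}(\ell+tk_0)2^{-t}\Big\}.
$$
Therefore $\|G^\zeta-\Gamma_\eta\|_\eta\le C\epsilon+C_\epsilon T^{-1/2}$.

**Selecting the center.** By identifiability and compactness, there are $\sigma>0$ and a finite vector $J$ of bounded statistics with window $\ell$ such that
$$|\eta-\eta'|\ge r_*\quad\Longrightarrow\quad|\mathbb E_\eta J-\mathbb E_{\eta'}J|\ge4\sigma .$$
Choose a finite set of centers whose means of $J$ approximate every $\mathbb E_\eta J$ within $\sigma$. This set does not depend on $\epsilon$.

For each unit, average $J$ over its first $\lfloor T/3\rfloor$ days. Let $\widehat\zeta$ be the center whose mean is closest to this average. If the average is within $\sigma$ of $\mathbb E_\eta J$, then the selected mean is within $3\sigma$ of $\mathbb E_\eta J$. Lemma B.1 thus gives
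$$
\mathbb P_\eta(|\widehat\zeta-\eta|>r_*)\le C\exp(-c_0T).
$$

Use $G=G^{\widehat\zeta}$ as the entry of $(W,V)$. At least $T/3$ days separate the records that determine $\widehat\zeta$ from those used by any $G^\zeta$. By (3) and (8),
$$
\mu_G=\sum_\zeta\mathbb P_\eta(\widehat\zeta=\zeta)\,\mu_{G^\zeta}+O(C_\epsilon C_1^m\gamma^{T/3}).
$$
Centers farther than $r_*$ from $\eta$ contribute at most $C_\epsilon C_1^m\exp(-c_0T/p)$, both to the calibration error and to $\|G-\Gamma_\eta\|_\eta$.

Choose $c_1$ so small that $C_1^{c_1}<\min\{\gamma^{-1/3},\exp(c_0/p)\}$. For some $c>0$ independent of $\epsilon$, the calibration error is then at most $C_\epsilon\exp(-2cT)$. In addition,
$$
\sup_{\eta\in\mathcal E}\|G-\Gamma_\eta\|_\eta\le C\epsilon+C_\epsilon T^{-1/2}.
$$

**Conclusion.** Let $\epsilon=\epsilon_T\to0$ slowly enough that the window condition holds and $C_\epsilon\le T^{1/4}$ eventually. The pair is then $C\exp(-cT)$-calibrated on all of $\mathcal E$. Its $L_p$ distance from the bounded oracle pair tends to zero uniformly.

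By Hölder's inequality, the two versions of $\psi(\tau_0)$ differ by $o(1)$ in $L_2$. Lemma A.1 applies to both estimators, with $\beta=0$ for the oracle. If $T\ge c^{-1}\log n$, both remainders in (6) are $O_p(n^{-1})$. Subtracting the expansions and applying Chebyshev's inequality gives $\widehat\tau-\widehat\tau^{\rm or}=o_p(n^{-1/2})$. ∎

## Appendix E. The lower bound

*Proof of Theorem 5.1.* We first find a smooth curve $\eta(x)$ with $\eta(1)=\zeta$, and a number $\theta\in\{1/2,1\}$, such that every history $h$ satisfies
$$
\mathbb P_{\eta(x)}(H=h\mid Z=1)-\mathbb P_{\eta(x)}(H=h\mid Z=2)=x^\theta\,\mathsf p_h(x)\tag{16}
$$
for a polynomial $\mathsf p_h$ of degree below $\bar m$.

**The curve for $K>2$.** Keep $P_\zeta$ fixed and use the emissions $f_{\zeta1}+x(f_{\zeta s}-f_{\zeta1})$. The left side of (16) is a polynomial of degree at most $T$. It vanishes at $x=0$, where all states have the same emission law. Thus (16) holds with $\theta=1$.

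**The curve for $K=2$.** Put $f_\pm=(f_{\zeta1}\pm f_{\zeta2})/2$. Use the emissions $f_++v_sf_-$, where $v=(\sqrt x,-\sqrt x)^\top$. Keep $\lambda$ fixed, and vary the stationary law so that $\pi^\top v$ is constant. The transition matrix is $\lambda I+(1-\lambda)\mathbf 1\pi^\top$.

With $X=\operatorname{diag}(v)R$, formula (14) applies. The entries $y_1$ and $y_3$ are constant, and $y_2=\lambda x$. The profile of $1\{H=h\}$ is
$$
\{f_+(o_T)R+f_-(o_T)X\}\cdots\{f_+(o_1)R+f_-(o_1)X\}\mathbf 1 .
$$
The left side of (16) is $2\sqrt x$ times the second coordinate of this vector in the basis $(\mathbf 1,v)$.

Expand that coordinate as a sum over paths of $T$ steps from index $1$ to index $2$. Each factor $y_2$ is a step from $2$ to $1$. A path with $j$ such steps also has $j+1$ steps from $1$ to $2$, so $2j+1\le T$. Thus (16) holds with $\theta=1/2$.

**Two indistinguishable laws.** Choose $c'>0$ and $r_0\le1/(2c')$ so that, for $r\le r_0$ and $x\in[1-c'r,1]$, the point $\eta(x)$ lies in $\mathcal E$ and within $r$ of $\zeta$. Take equally spaced points $x_0,\dots,x_{\bar m}$ spanning this interval, and put $l_j=\prod_{t\ne j}(x_j-x_t)^{-1}$.

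These divided-difference weights annihilate polynomials of degree below $\bar m$. They also satisfy
$$
\sum_j|l_j|=\frac{(2\bar m)^{\bar m}}{\bar m!\,(c'r)^{\bar m}}\le\Big(\frac6{c'r}\Big)^{\bar m},\qquad
\Big|\sum_jl_jx_j^{-\theta}\Big|\ge\prod_{t=0}^{\bar m-1}\frac{\theta+t}{1+t}\ge2^{-\bar m}.
$$
The second bound uses the mean value theorem for divided differences.

Put $\Lambda=\sum_j|l_j|x_j^{-\theta}\le2\sum_j|l_j|$. Let $\eta_i=\eta(x_j)$ with probability $|l_j|x_j^{-\theta}/\Lambda$. For each choice of sign, define
$$
\tau_1(\eta(x_j))=\pm\frac{\underline\pi\operatorname{sgn}(l_j)}{\pi_{\eta(x_j),1}},\qquad
\tau_2(\eta(x_j))=\mp\frac{\underline\pi\operatorname{sgn}(l_j)}{\pi_{\eta(x_j),2}},
$$
and set the other state effects to zero. Let $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ have conditional mean $\tau_Z(\eta_i)$ given $(Z,H,\eta_i)$. Both laws belong to $\mathcal P(r)$, and they share the law of $H$.

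By (16),
$$
\mathbb E[Y(1)1\{H=h\}]=\pm\underline\pi\Lambda^{-1}\sum_jl_j\mathsf p_h(x_j)=0 .
$$
The observed data therefore have the same distribution under both signs. On the other hand,
$$
\bar\pi_1\tau_{01}=\pm\underline\pi\Lambda^{-1}\sum_jl_jx_j^{-\theta}.
$$
The two values of $\tau_{01}$ differ by at least $\underline\pi(c'r/12)^{\bar m}$, which is at least $2(cr)^{\bar m}$ for small $c$. Under one of the two laws, any estimator errs by at least $(cr)^{\bar m}$ with probability at least $1/2$.

**The parametric term.** Let $\eta_i=\zeta$ and $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ be independent of $(Z,H)$, with mean $0$ or $1/(2\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. Their total variation distance is then below $1/2$. Under one of them, the error is at least $1/(4\sqrt n)$ with probability at least $1/4$. ∎

## Appendix F. When the chain does not start in equilibrium

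Let each unit have an arbitrary unobserved initial law $\nu_i$. In Assumption 3.1, in the randomization condition and in (2), condition on $(\eta_i,\nu_i)$. Replace $\pi_\eta$ in (2) and in $\bar\pi$ by the unit's law of $Z_T$. Lemma A.1 is unchanged for $T\ge2$.

**Proposition F.1.** Suppose that Assumption 3.2 holds.

1. As $T\to\infty$, a $C\exp(-cT)$-calibrated pair still exists without an external fit.
2. Suppose also that, for each $\eta\in\mathcal E$, the $K$ laws of $(O_1,\dots,O_\ell)$ given $Z_1$ are linearly independent. Then there is a constant $k_1$ such that, for fixed $T\ge k_1$, an external fit yields a calibrated pair with $\beta=C_T\,\widehat r^{\,1+\lfloor T/k_1\rfloor}$.

The extra condition holds whenever the $\ell$-day information for a free initial law is nonsingular. The initial laws need not be close to one another.

*Proof.* For the first claim, apply Appendix D to the last $\lfloor T/2\rfloor$ days. The law of their states and records has density $1+O(\gamma^{T/2})$ relative to the stationary law. Since the weights have bounded moments, the calibration error increases by $O(\gamma^{T/2})$.

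For the second claim, let $g$ have window $k$, and define under stationarity
$$\widetilde{\mathsf B}_g(\eta)_{st}=\mathbb E_\eta[g\,1\{Z_{T-k+1}=t\}\mid Z_T=s].$$
Placing a block $h$ just before $g$ gives the matrix $\widetilde{\mathsf B}_gR\widetilde{\mathsf B}_h$. The extra condition supplies statistics $\omega'_t$ with window $\ell$ and $\pi_\zeta^\top\widetilde{\mathsf B}_{\omega'_t}(\zeta)=\mathbf e_t^\top$. They can be bounded uniformly in $\zeta$, as the $\phi_j$ were.

Put $\phi_0=1$. Going backward in time, multiply $\omega_s$, $\phi_j$ and $\omega'_t$, with gaps of $L$ days between them. The resulting matrix is
$$\mathsf B_{\omega_s}R^L\mathsf B_{\phi_j}R^L\widetilde{\mathsf B}_{\omega'_t}.$$
By (8), as $L\to\infty$ it converges uniformly, together with its derivatives at $\zeta$, to $(\mathbb E_\eta\phi_j)\mu_{\omega_s}\pi^\top\widetilde{\mathsf B}_{\omega'_t}$. This limit is $\mathbf e_s\mathbf e_t^\top+O(|u|)$ for $j=0$, and $u_j\mathbf e_s\mathbf e_t^\top+O(|u|^2)$ for $j\ge1$.

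The first-order Taylor polynomials of these limits form a basis of the affine matrix functions of $u$. The same is therefore true for a large fixed $L$. With $k_1=3\ell+2L$, linear combinations give blocks of window $k_1$ whose matrices have exactly the two stated forms.

Let $m=1+\lfloor T/k_1\rfloor$ and $k=(m-1)k_1$. Join $m-1$ such blocks, taking all inner state indices equal to $1$. For any $s,t$ and any $\alpha$ with $\deg\alpha\le m-1$, this produces
$$
(R_\zeta)_{11}^{\,m-2}\,u^\alpha\mathbf e_s\mathbf e_t^\top+O(|u|^{1+\deg\alpha}).
$$
Matching Taylor coefficients in increasing degree gives a bounded $W_s$ with window $k$ and
$$\widetilde{\mathsf B}_{W_s}=\mathbf e_s\mathbf e_s^\top R^{k-1}+O(|u|^m).$$
The entries of $R^{k-1}$ are bounded away from zero, so
$$
\mathbb E_\eta[W_s\mid Z_{T-k+1},Z_T]=1\{Z_T=s\}+O(|u|^m).
$$
The left side does not depend on the initial law. Taking $V=\operatorname{diag}(W)$ proves the claim. ∎

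## Appendix G. Verification of Example 3.3

Let $F$ be the matrix whose columns are the emission laws. If $z^\top q^{(3)}_\eta=0$ almost surely, conditioning on the last record gives $F\operatorname{diag}(\pi)z=0$, so $z=0$. Continuity and compactness give the rank condition.

For the information condition, we use the spectral argument of Anandkumar et al. (2012). Put $U_1=F\operatorname{diag}(\pi)P$ and $U_2=FP^\top$. Both have rank $K$, and
$$
\big(\mathbb P_\eta(O_1=o',O_2=o,O_3=o'')\big)_{o',o''}=U_1\operatorname{diag}(F_{o\cdot})U_2^\top .
$$
Keep $K$ rows and $K$ columns for which the sum over $o$ is invertible, and call the resulting matrices $\Psi_o$. The matrices $\widetilde\Psi_o=\Psi_o(\sum_{o'}\Psi_{o'})^{-1}$ are simultaneously similar to $\operatorname{diag}(F_{o\cdot})$.

Weighting them by the activity score gives a matrix whose eigenvalues are simple and ordered by the state labels. Its spectral projectors $E_s$ are smooth functions of the three-day law. We then recover $F_{os}=\operatorname{tr}(E_s\widetilde\Psi_o)$. Finally, $P$ is recovered smoothly from the two-day law $F\operatorname{diag}(\pi)PF^\top$.

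The map from $\eta$ to the three-day law is thus injective and has a smooth local left inverse. Its derivative therefore has rank $d$. ∎
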